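# How the Modulus of Continuity Determines the Cost of Distributing an Iterative Algorithm Over Large Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A linearly convergent iteration driven by an average of local data can be executed over a network at a linear rate independent of the number of nodes, provided that the update and the data operators are Lipschitz. This article replaces Lipschitz continuity by arbitrary concave moduli of continuity and determines the optimal number of communication rounds. We take the worst case over all dimensions and all networks with a symmetric mixing matrix of given mixing factor $\sigma$. Algorithms may be randomized, send unrestricted messages, and make polynomially many local evaluations. In this setting, a linear rate is possible if and only if both moduli are Lipschitz. For Hölder exponents with product $\alpha\beta<1$ and centralized rate $r$, accuracy $\varepsilon\to0$ takes**

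$$(1+o(1))\,\frac{1/(\alpha\beta)-1}{2\operatorname{arccosh}(1/\sigma)\ln(1/r)}\,\ln^2\frac1\varepsilon$$

**rounds when $\sigma=2\sqrt q/(q+1)$ for an integer $q\ge2$. For other $\sigma$, the formula is correct within a factor of 7. The upper bound is attained by consensus tracking with increasingly rare updates. The squared logarithm is necessary even for minimizing a well-conditioned average of strongly convex functions with Hölder gradients.**

***Index Terms*—Communication complexity, distributed algorithms, fixed point iterations, lower bounds, optimization algorithms.**

## I. Introduction

Many algorithms in optimization and learning were designed for one machine, but must run on data that is spread over a network. A general method for converting such algorithms saves us from redesigning each of them. It is therefore useful to know which algorithms can be converted, and at what cost.

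We consider iterations

$$x(t+1)=\Phi(x(t))=F(x(t),Dx(t)),\qquad D=\frac1n\sum_{i=1}^nD_i. \tag{1}$$

The update $F:\mathbb R^d\times\mathbb R^m\to\mathbb R^d$ is known to all $n$ nodes, while only node $i$ can evaluate $D_i:\mathbb R^d\to\mathbb R^m$. Ohlson Timoudas, Zhang, Magnússon, and Fischione [1] showed that if $\Phi$ contracts toward its fixed point, and $F$ and the $D_i$ are Lipschitz, then a distributed version of (1) converges linearly. Their rate depends on the network only through its mixing factor.

The centralized iteration does not need these Lipschitz conditions. For example, rescaled gradient descent [2] uses $F(x,y)=x-\eta y/\|y\|^{2/3}$, which is only Hölder in $y$. On the objective $\|x\|^4/4$, it gives $\Phi(x)=(1-\eta)x$. Similarly, an average $D$ can be much more regular than its terms.

This article asks how far the Lipschitz conditions can be weakened if any distributed algorithm may be used.

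### A. Related Work

The framework of [1] builds on dynamic average consensus [3] and gradient tracking [4], [5]. A related method for locally attractive fixed points appears in [6]. Taking a growing number of consensus steps per iteration is studied in [7], and Chebyshev acceleration of these steps in [8]. In [9], tracking is combined with a number of consensus steps that is logarithmic in the problem's constants. Our algorithm is assembled from these ingredients, with a schedule that gives the optimal leading constant.

Qu and Li [5] ruled out linear convergence for a specific class of methods resembling distributed gradient descent. Lower bounds for broad classes of methods go back to Arjevani and Shamir [10] and Scaman et al. [8], [11]; see [12] for a recent bound with nonuniformly convex local functions. The constructions in [8], [10], [11] split a chain of coordinates between two groups of nodes, which must take turns.

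The closest of these results is the diameter bound in [8]. On an expander, it already points to a logarithmic cost in the local Lipschitz constant. With a data modulus $\omega$, the natural extension would place a signal of size $s$ on a fraction $s/\omega(s)$ of the nodes. The cost turns out to be governed by $s/\omega^{-1}(s)$, which can be far larger than $\omega(s)/s$. This ratio measures how precisely the nodes must agree on the point at which they evaluate their data.

To capture it, we give each node a blind spot that contains all the vectors held by nearby nodes. We keep the chain structure of [8], [10], and handle randomized algorithms by random rotations and dead zones, as in [13].

### B. Summary of Our Contributions

Our results are worst-case statements in the model of Section II, where the dimension is unrestricted.

- We prove a lower bound on every connected graph, in terms of the sizes of its balls.
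- We give a deterministic algorithm that matches this bound over networks of arbitrary size with mixing factor $\sigma$, up to a constant rescaling of the accuracy and an $O(\ln(1/\varepsilon))$ term. The leading constants agree for $\sigma=2\sqrt q/(q+1)$ and are always within a factor of 7.
- We deduce that no weaker modulus than the Lipschitz one assumed in [1] permits a linear rate independent of $n$.
- We show that the obstruction also occurs for gradients of strongly convex functions.

### C. Structure of this Article

Section II defines the model, and Section III presents the algorithm. Section IV states the main results, which Section V specializes. Section VI contains the proofs.

### D. Notation

We write $\|\cdot\|$ for Euclidean and operator norms. For a matrix $x$ whose rows $x_1,\dots,x_n$ belong to the nodes, we set

$$\overline x=\frac1n\sum_ix_i,\qquad x_\perp=x-\mathbf 1\overline x,\qquad |x|=\Big(\frac1n\sum_i\|x_i\|^2\Big)^{1/2}.$$

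The matrices $D_{\rm loc}x$ and $\widehat F(x,y)$ have rows $D_ix_i$ and $F(x_i,y_i)$. For real numbers $c_1,\dots,c_n$, we write $\operatorname{rms}_jc_j=(\frac1n\sum_jc_j^2)^{1/2}$.

## II. Problem Formulation

The nodes are the vertices of a connected undirected graph. Everything except the operators $D_i$ is public.

A *$T$-round algorithm* works at times $t=0,\dots,T$. At each time, node $i$ evaluates $D_i$ at adaptively chosen points. Between consecutive times, it sends arbitrary messages to its neighbors. At time $T$, it outputs a point $x_i$. The rules may be any measurable functions and may use shared randomness.

Whatever answers the algorithm receives, its number of evaluations must be bounded by a polynomial in $d+m$. This polynomial may depend on the network, the accuracy, and the parameters below. The restriction prevents the nodes from tabulating their operators on a fine grid.

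An algorithm is *$\varepsilon$-accurate* if, on every instance satisfying Assumptions 1–3 below, in every dimension, $|x-\mathbf 1x^*|\le\varepsilon$ with probability at least $1/2$.

*Problem 1:* Determine $T^*(\varepsilon)$, the least $T$ such that every network satisfying Assumption 4, of any size, has an $\varepsilon$-accurate $T$-round algorithm.

### A. Assumptions

A *modulus* is a continuous, concave, strictly increasing, unbounded function $\psi$ on $[0,\infty)$ with $\psi(0)=0$. Fix two moduli $\omega_F$ and $\omega_D$, and put $\omega=\omega_F\circ\omega_D$. We assume $\omega(1)\ge1$, which can be arranged by enlarging $\omega_F$.

*Assumption 1:* For a given $r\in(0,1)$, there is a point $x^*$ with $\|x^*\|\le1$ and $\|\Phi(x)-x^*\|\le r\|x-x^*\|$ for all $x$.

*Assumption 2:* For all arguments,

$$\|F(x,y)-F(x',y')\|\le L_x\|x-x'\|+\omega_F(\|y-y'\|).$$

*Assumption 3:* For all $i,x,x'$,

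$$\|D_ix-D_ix'\|\le\omega_D(\|x-x'\|),\qquad \|D_i(0)-D(0)\|\le\omega_D(1).$$

*Assumption 4:* The network has a symmetric doubly stochastic matrix $W$, whose off-diagonal entries vanish outside the edges, with $\|W-\mathbf 1\mathbf 1^{\rm T}/n\|\le\sigma$ for a given $\sigma\in(0,1)$.

The linear moduli $\omega_F(s)=L_ys$ and $\omega_D(s)=L_Ds$ give the regularity conditions of [1]. The bounds on $x^*$ and $D_i(0)$ fix the scale of the initial error.

Our results are expressed through

$$\Lambda(s)=\frac{s}{\omega^{-1}(s)},\qquad S(\varepsilon)=\int_\varepsilon^1\ln\Lambda(s)\,\frac{ds}{s},\qquad g=\operatorname{arccosh}\frac1\sigma, \tag{2}$$

with $S(\varepsilon)=0$ for $\varepsilon>1$. For every modulus, $\psi(s)/s$ is nonincreasing. Hence $\Lambda$ is nonincreasing, and $\Lambda\ge1$ on $(0,1]$. For linear moduli, it equals the constant $\Lambda=L_yL_D$ of [1]. Also, $g\sim\sqrt{2(1-\sigma)}$ as $\sigma\to1$.

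## III. Proposed Distributed Solution

The method of [1] makes time for consensus by damping every update. We use undamped updates and place consensus steps between them. The data is tracked while the iterates are being averaged, so both tasks share the same rounds.

Choose $\bar r\in(r,1)$ and an integer $\ell$ with $\vartheta:=8e^{-\ell g}<1$. Let $M=\mathsf T_\ell(W/\sigma)/\mathsf T_\ell(1/\sigma)$, where $\mathsf T_\ell$ is the Chebyshev polynomial of degree $\ell$. Multiplication by $M$ takes $\ell$ rounds. The matrix $M$ is symmetric, fixes $\mathbf 1$, and satisfies

$$\|M-\mathbf 1\mathbf 1^{\rm T}/n\|\le1/\cosh(\ell g)\le\vartheta/4. \tag{3}$$

Set

$$B=\frac4\vartheta,\qquad H=\frac{L_x+B+1}{\bar r-r},\qquad J_k=\left\lceil\frac{\ln\big(2H\Lambda(\bar r^k)/\bar r\big)}{\ln(1/\vartheta)}\right\rceil\ge1 .$$

> **Algorithm 1: Tracking with intermittent updates.**
>
> **Initialization:** $x=0$ and $y=D_{\rm loc}x$.
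>
> **In each epoch** $k=0,1,\dots$:
>
> **Step 1 (mixing).** Repeat $J_k$ times: $\;x^+=Mx,\quad y^+=My+D_{\rm loc}x^+-D_{\rm loc}x$.
>
> **Step 2 (local update).** Set $\;x^+=\widehat F(x,y),\quad y^+=y+D_{\rm loc}x^+-D_{\rm loc}x$.

The products $Mx$ and $My$ are computed simultaneously. Epoch $k$ therefore takes $\ell J_k$ rounds, with messages of $d+m$ numbers.

## IV. Main Theoretical Results

We first state the guarantee for Algorithm 1. Throughout, $0<\varepsilon\le1/2$.

*Theorem 1 (Upper bound):* For every $\delta>0$ there are $\bar r$, $\ell$, and $C$, depending only on $\delta,r,\sigma,L_x$, with the following property. Under Assumptions 1–4, Algorithm 1 reaches $|x-\mathbf 1x^*|\le\varepsilon$ within

$$(1+\delta)\frac{S(\varepsilon/C)}{g\ln(1/r)}+C\ln\frac1\varepsilon \tag{4}$$

rounds. In particular, (4) is an upper bound on $T^*(\varepsilon)$.

The lower bound applies to each graph separately. For $0<V<n$, let $\mathcal R(V)$ be the least integer $R\ge0$ such that some ball of radius $R$ contains more than $V$ nodes.

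*Theorem 2 (Lower bound on every graph):* For $0<\rho<r$ there is $c=c(\rho,r)\in(0,1)$ with the following property. Take any connected graph on $n\ge2$ nodes, any $K\ge1$, and any $T$-round algorithm with

$$T<\sum_{k=1}^K\mathcal R\Big(c\min\{\Lambda(\rho^k)^2,\sqrt n\}\Big). \tag{5}$$

Then there is an instance satisfying Assumptions 1–3 on which, with probability at least $0.9$, every node has $\|x_i-x^*\|>c\rho^K$. In this instance, $F$ does not depend on $x$, and $\Phi$ is $r$-Lipschitz.

For suitable networks, the two bounds meet. Write $\sigma_q=2\sqrt q/(q+1)$.

*Theorem 3 (Matching lower bound):* Let $\lambda=1$ if $\sigma=\sigma_q$ for an integer $q\ge2$, and $\lambda=7$ otherwise. For every $\delta\in(0,1)$ there is $C=C(\delta,r,\sigma)$ such that

$$T^*(\varepsilon)\ge\frac{1-\delta}{\lambda}\cdot\frac{S(C\varepsilon)}{g\ln(1/r)}-C\ln\frac1\varepsilon. \tag{6}$$

*Corollary 1:* We have $T^*(\varepsilon)=O(\ln(1/\varepsilon))$ if and only if both $\omega_F$ and $\omega_D$ have finite slope at zero.

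Indeed, $S(\varepsilon)/\ln(1/\varepsilon)$ tends to $\ln\Lambda(0+)$, and $\Lambda(0+)$ is the product of the two slopes, each of which lies in $(0,\infty]$.

*Remark 1:* The corollary concerns guarantees that are uniform in $n$, as those of [1] are. The hard instance and the size of the network depend on $\varepsilon$. On a fixed graph, flooding executes each step of (1) in a number of rounds equal to the diameter, so some linear rate is always available. On bounded-degree expanders, flooding costs $O(\ln n)$ rounds per step. For every non-Lipschitz $\omega$, Theorem 2 shows that this order is necessary as $\varepsilon\to0$.

## V. Applications to Distributed Iterations and Optimization

### A. Hölder and Weaker Moduli

For $\sigma=\sigma_q$, inserting particular moduli into (4) and (6) gives the following asymptotics as $\varepsilon\to0$. For other $\sigma$, the lower bounds lose at most a factor of 7.

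| $\omega(s)$ near zero | $g\ln(1/r)\,T^*(\varepsilon)$ |
|---|---|
| $s\ln(1/s)$ | $(1+o(1))\ln(1/\varepsilon)\ln\ln(1/\varepsilon)$ |
| $\Theta(s^a)$, $0<a<1$ | $(1+o(1))\frac{1-a}{2a}\ln^2(1/\varepsilon)$ |
| $1/\ln(1/s)$ | $\Theta(1/\varepsilon)$ |

Hölder exponents $\alpha$ for the data and $\beta$ for the update give $a=\alpha\beta$. Thus a Hölder update is as costly as Hölder data, even though every node knows the update. In the last row, a centralized linear rate becomes an optimal distributed error of order $1/T$.

### B. Lipschitz Operators

In the setting of [1], $S(\varepsilon)=\ln\Lambda\cdot\ln(1/\varepsilon)$. The constants in (4) and (6) do not depend on the moduli. Hence, for fixed $r$, $L_x$, and $\sigma=\sigma_q$, the lower and upper limits of $T^*(\varepsilon)/\log_{1/r}(1/\varepsilon)$ as $\varepsilon\to0$ both equal

$$(1+o(1))\frac{\ln\Lambda}{g}\qquad\text{as }\Lambda\to\infty .$$

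This is the optimal number of rounds per centralized step. The corresponding guarantee in [1, Th. 3] grows linearly in $\Lambda$.

### C. Strongly Convex Optimization

Fix $\alpha\in(0,1)$, and consider minimizing a 10-smooth average $f=\frac1n\sum_if_i$. Suppose that every $f_i$ is $\frac12$-strongly convex and satisfies

$$\|\nabla f_i(x)-\nabla f_i(x')\|\le\|x-x'\|+\|x-x'\|^\alpha. \tag{7}$$

Normalize by $\|x^*\|\le1$ and $\|\nabla f_i(0)-\nabla f(0)\|\le2$. Define $T^*_{\rm opt}$ as in Problem 1 for this class, where an evaluation returns $f_i$ and $\nabla f_i$.

*Theorem 4:* There is an absolute constant $c_0>0$ such that, for all $\alpha,\sigma\in(0,1)$ and all sufficiently small $\varepsilon$,

$$c_0(1-\alpha)\frac{\ln^2(1/\varepsilon)}{g}\le T^*_{\rm opt}(\varepsilon)\le10\,\frac{1-\alpha}{\alpha}\cdot\frac{\ln^2(1/\varepsilon)}{g}.$$

Centralized gradient descent solves these problems in $O(\ln(1/\varepsilon))$ steps.

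## VI. Proof of the Main Theorems

The lower bounds rest on three lemmas, which are proved in Section VI-E. The first assembles a map with a prescribed modulus from pieces at different scales.

*Lemma 1:* Let $\psi$ be a modulus, $\rho\in(0,1)$, and $\nu=\sqrt{(1-\rho^2)/2}$. Let finitely many $\xi_k>0$ satisfy $\psi(\xi_{k+1})\le\rho\psi(\xi_k)$. Let $P_k$ be the orthogonal projections onto mutually orthogonal subspaces, and let $G_k$ be maps with mutually orthogonal ranges such that

$$\|G_kx-G_kx'\|\le\nu\psi(\xi_k)\min\{1,\|P_k(x-x')\|/\xi_k\}.$$

Then $G=\sum_kG_k$ satisfies $\|Gx-Gx'\|\le\psi(\|x-x'\|)$.

The second lemma constructs the blind spots. In $\mathbb R^n$, with standard basis $e_j$, put

$$u=\mathbf 1/\sqrt n,\qquad b_j=e_j-\mathbf 1/n,\qquad v_j=u+b_j.$$

Then $\frac1n\sum_jv_j=u$, $\langle v_j,u\rangle=1$, and $\|v_j\|\le\sqrt2$. For all real $c_j$ with mean $\overline c$,

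$$\Big\|\frac1n\sum_jc_jv_j\Big\|^2=\overline c^{\,2}+\frac1{n^2}\sum_j(c_j-\overline c)^2\le(\operatorname{rms}_jc_j)^2. \tag{8}$$

*Lemma 2:* For $1\le V\le n/2$, there are $w_1,\dots,w_n\in\mathbb R^n$ such that:

1. $\langle w_j,u\rangle=1$ and $\|w_j\|^2\le3V$;
2. $\langle w_j,v_l\rangle=0$ whenever $\operatorname{dist}(j,l)<\mathcal R(V)$;
3. $\operatorname{rms}_j\langle w_j-u,z\rangle\le2V\|z\|/\sqrt n$ for every $z$.

Thus each $w_j$ annihilates all nearby vectors $v_l$, while in mean square the $w_j$ act almost like $u$ when $n$ is large.

We use one copy of these vectors at each scale. Fix indices $k_0<K$ and numbers $V_k\in[1,n/2]$ for $k_0\le k<K$. A point now consists of blocks $x=(x^{k_0},\dots,x^K)$, each in $\mathbb R^N$. Given linear isometries $E_k:\mathbb R^n\to\mathbb R^N$, write $u_k$, $v_{k,j}$, and $w_{k,j}$ for the images under $E_k$ of $u$, $v_j$, and the vectors of Lemma 2 with $V=V_k$. Inequality (8) and Lemma 2 remain true for these images, with $z\in\mathbb R^N$.

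*Lemma 3:* Fix $\eta\in(0,1)$. Suppose that the public information does not depend on the $E_k$, and that an evaluation at node $j$ returns

$$O_j(x)+\sum_{k=k_0}^{K-1}O_{k,j}(x),$$

where the terms are measurable and:

- $O_j$ depends on the isometries only through $v_{k_0,j}$;
- $O_{k,j}$ depends on them only through $w_{k,j}$ and $v_{k+1,j}$;
- $O_{k,j}(x)=0$ whenever $\langle w_{k,j},x^k\rangle\le\eta\|x^k\|$.

For any algorithm with $T<\sum_{k=k_0}^{K-1}\mathcal R(V_k)$ and all large $N$, there are isometries such that, with probability at least $0.9$, all outputs satisfy $\|x_i^K-su_K\|\ge s/2$ for every $s>0$.

### A. Proof of Theorem 1

For every modulus $\psi$ and all $c_j\ge0$,

$$\operatorname{rms}_j\psi(c_j)\le\psi(\operatorname{rms}_jc_j). \tag{9}$$

To see this when $\operatorname{rms}_jc_j>0$, bound $\psi$ by a supporting line at that point. The line has nonnegative coefficients, so Minkowski's inequality gives (9). Note also that both steps of Algorithm 1 preserve the identity $\overline y=\frac1n\sum_iD_ix_i$.

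Put $\tau_k=\omega^{-1}(\bar r^k)\le\bar r^k$ and $\mu_k=2H\bar r^{k-1}$. We prove by induction that, at the start of epoch $k$,

$$|x-\mathbf 1x^*|\le H\bar r^k,\qquad |y_\perp|\le2B\omega_D(\mu_k). \tag{10}$$

The first inequality implies $|x_\perp|\le\mu_k$. For $k=0$, (10) follows from Assumptions 1 and 3.

**Step 1. Mixing.** Suppose that $|x_\perp|\le\mu$ and $|y_\perp|\le2B\omega_D(\mu)$. By (3), one mixing step gives $|x^+_\perp|\le\vartheta\mu$ and $|x^+-x|\le2\mu$. By (9) and concavity,

$$|y_\perp^+|\le\frac\vartheta4\,2B\omega_D(\mu)+\omega_D(2\mu)\le4\omega_D(\mu)\le B\omega_D(\vartheta\mu).$$

Our choice of $J_k$ ensures $\vartheta^{J_k}\mu_k\le\tau_k$. After the mixing steps, therefore,

$$|x_\perp|\le\tau_k,\qquad |y_\perp|\le B\omega_D(\tau_k).$$

Mixing does not increase $|x-\mathbf 1x^*|$.

**Step 2. The update.** The identity for $\overline y$ gives $\|\overline y-D\overline x\|\le\omega_D(\tau_k)$. Assumption 2 and (9) then yield

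$$|x^+-\mathbf 1\Phi(\overline x)|\le L_x\tau_k+\omega_F\big((B+1)\omega_D(\tau_k)\big)\le(L_x+B+1)\bar r^k.$$

The right side equals $(\bar r-r)H\bar r^k$. Since $\|\Phi(\overline x)-x^*\|\le rH\bar r^k$, we obtain $|x^+-\mathbf 1x^*|\le H\bar r^{k+1}$. Consequently $|x^+-x|\le\mu_{k+1}$, and

$$|y^+_\perp|\le B\omega_D(\tau_k)+\omega_D(\mu_{k+1})\le2B\omega_D(\mu_{k+1}).$$

This proves (10).

**Step 3. Counting rounds.** Let $K$ be least with $H\bar r^K\le\varepsilon$. The first $K$ epochs take

$$\sum_{k<K}\ell J_k\le\frac{\ell}{\ell g-\ln8}\sum_{k<K}\ln\Lambda(\bar r^k)+O(K)\le\frac{\ell}{\ell g-\ln8}\cdot\frac{S(\bar r^K)}{\ln(1/\bar r)}+O(K)$$

rounds, because $\Lambda$ is nonincreasing. Here $\bar r^K>\bar r\varepsilon/H$ and $K=O(\ln(1/\varepsilon))$, with constants independent of the moduli. Taking $\ell$ large and $\bar r$ close to $r$ proves (4). □

### B. Proof of Theorem 2

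Let $\nu=\sqrt{(1-\rho^2)/2}$, and choose $c>0$ with

$$c\le\nu^4/16\le1/64,\qquad \rho\,\frac{1+3c}{1-c}\le r.$$

Define

$$\tau_k=\omega^{-1}(\rho^k),\qquad\zeta_k=\omega_D(\tau_k),\qquad a_k=\frac{\nu\zeta_k}2,\qquad s_k=\frac{\nu^2\rho^k}2,$$

and $V_k=c\min\{\Lambda(\rho^{k+1})^2,\sqrt n\}$. Then $\omega_F(\zeta_k)=\rho^k$, so concavity gives $\zeta_{k+1}\le\rho\zeta_k$. Moreover,

$$2\sqrt{V_k}/s_k\le1/\tau_{k+1}. \tag{11}$$

The $V_k$ are nondecreasing, and $\mathcal R(V)=0$ for $V<1$. By (5), there is therefore a least $k_0\in\{0,\dots,K-1\}$ with $V_{k_0}\ge1$, and $T<\sum_{k=k_0}^{K-1}\mathcal R(V_k)$.

**Step 1. The instance.** With $[\,\cdot\,]_0^1$ denoting truncation to $[0,1]$, put

$$h_{k,j}(z)=\left[\frac{\langle w_{k,j},z\rangle-c\|z\|}{(1-c)s_k}\right]_0^1.$$

Define the operators blockwise by

$$(D_jx)^{k_0}=a_{k_0}v_{k_0,j},\qquad(D_jx)^{k+1}=a_{k+1}h_{k,j}(x^k)\,v_{k+1,j},$$

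$$F(x,y)^k=\frac{s_k}{a_k}\,\pi_k(y^k),$$

where $\pi_k$ projects onto the ball of radius $a_k$ about zero. Note that $F$ does not involve the isometries.

**Step 2. The moduli.** Block $k$ of $F$ changes by at most

$$\min\Big\{2s_k,\frac{s_k}{a_k}\|y^k-y'^k\|\Big\}\le\nu\,\omega_F(\zeta_k)\min\Big\{1,\frac{\|y^k-y'^k\|}{\zeta_k}\Big\}.$$

Lemma 1 gives Assumption 2.

The Lipschitz constant of $h_{k,j}$ is at most $(\sqrt{3V_k}+c)/((1-c)s_k)\le2\sqrt{V_k}/s_k$. By (11), block $k+1$ of $D_j$ therefore changes by at most

$$\nu\,\omega_D(\tau_{k+1})\min\{1,\|x^k-x'^k\|/\tau_{k+1}\}.$$

Lemma 1 shows that $D_j$ has modulus $\omega_D$. Also, $\|D_j(0)-D(0)\|\le a_{k_0}\le\omega_D(1)$. Thus Assumption 3 holds.

**Step 3. The centralized map.** By (8), $\|(Dx)^k\|\le a_k$, so the projections do not change $Dx$. Hence

$$\Phi(x)^{k_0}=s_{k_0}u_{k_0},\qquad\Phi(x)^{k+1}=\frac{s_{k+1}}n\sum_jh_{k,j}(x^k)v_{k+1,j}.$$

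Since $V_k\le c\sqrt n$, Lemma 2 gives $\operatorname{rms}_j\langle w_{k,j},z\rangle\le(1+2c)\|z\|$. Using (8) again,

$$\|\Phi(x)^{k+1}-\Phi(x')^{k+1}\|\le\frac{s_{k+1}}{s_k}\cdot\frac{1+3c}{1-c}\|x^k-x'^k\|\le r\|x^k-x'^k\|.$$

So $\Phi$ is $r$-Lipschitz. As $h_{k,j}(s_ku_k)=1$ for every $j$, the fixed point has blocks $s_ku_k$, and its norm is at most 1. Thus Assumption 1 holds.

Lemma 3 now applies with $\eta=c$. It gives an instance on which, with probability at least $0.9$, every output has error at least $s_K/2>c\rho^K$. □

### C. Proof of Theorem 3

Choose $\rho<r$ with $\ln(1/r)\ge(1-\delta)\ln(1/\rho)$, and take $c$ from Theorem 2. We may assume $\varepsilon\le c\rho$, since otherwise (6) is trivial for $C\ge1/(c\rho)$. Let $K\ge1$ be largest with $c\rho^K\ge\varepsilon$.

Lemma 4 in the Appendix supplies a network satisfying Assumption 4 with $n\ge\Lambda(\rho^K)^4$ and

$$\mathcal R(V)\ge\frac{\ln(V/A)}{2\lambda g}, \tag{12}$$

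where $A\ge1$ depends only on $\sigma$. By Theorem 2 and the monotonicity of $\Lambda$,

$$T^*(\varepsilon)\ge\frac1{\lambda g}\sum_{k=1}^K\ln\Lambda(\rho^k)-\frac{K\ln(A/c)}{2\lambda g}\ge\frac{S(\rho^K)}{\lambda g\ln(1/\rho)}-\frac{K\ln(A/c)}{2\lambda g}.$$

Finally, $\rho^K<\varepsilon/(c\rho)$ and $K\le\ln(1/\varepsilon)/\ln(1/\rho)$. This gives (6). □

### D. Proof of Theorem 4

For the upper bound, apply Theorem 1 to $F(x,y)=x-y/10$ and $D_i=\nabla f_i$. The assumptions hold with $r=19/20$, $\omega_F(s)=s$, and $\omega_D(s)=s+s^\alpha$. The claim follows because $1/(2\ln(20/19))<10$. We turn to the lower bound.

**Step 1. A coupling function.** Fix smooth functions $\chi,\phi_1,\phi_2$ on $\mathbb R$ such that:

- $\chi=0$ on $(-\infty,0]$, $0\le\chi''\le1$, $\chi''=1$ on $[\frac16,\frac13]$, and $\chi'=\frac14$ on $[\frac12,\infty)$;
- $\phi_1=0$ on $(-\infty,\frac16]$ and $\phi_1=1$ on $[\frac13,\infty)$;
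- $\phi_2$ has compact support, and $\phi_2(b)=b$ on $[-1,1]$.

Put $\Gamma(a,b)=\chi(a)-\rho\phi_1(a)\phi_2(b)$. The derivatives of $\phi_1$ are supported where $\chi''=1$. Hence, for a small absolute constant $\rho\in(0,\frac12]$, we have everywhere

$$\|\nabla\Gamma\|\le1,\qquad-\frac{p_2^2}8\le p^{\rm T}(\nabla^2\Gamma)p\le2\|p\|^2\quad(p\in\mathbb R^2). \tag{13}$$

**Step 2. The instance.** Let $k_0=0$, $\eta=1/16$, $s_k=s_0\rho^k$, and $V_k=\rho^{-(1-\alpha)k}$. The number $s_0\le\frac12$ will depend only on $\alpha$. Let $K$ be largest with $s_K>2\varepsilon$, and take a network from Lemma 4 with $n$ sufficiently large in terms of $K$. Define

$$\Theta_k=\sqrt{1+\|x^k\|^2/s_k^2},\qquad a_{k,j}=\frac{\langle w_{k,j},x^k\rangle}{s_k}-\eta\Theta_k,\qquad b_{k,j}=\frac{\langle v_{k+1,j},x^{k+1}\rangle}{s_k},$$

$$G_{k,j}=s_k^2\Big(\Gamma(a_{k,j},b_{k,j})+\frac\eta4\Theta_k\Big),\qquad f_j(x)=\frac12\|x\|^2-s_0\langle v_{0,j},x^0\rangle+\sum_{k<K}G_{k,j}(x).$$

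**Step 3. Curvature.** We have $\|s_k\nabla\Theta_k\|\le1$ and $0\preceq s_k^2\nabla^2\Theta_k\preceq I$. The second derivative of $G_{k,j}$ in a direction $z$ is

$$p^{\rm T}(\nabla^2\Gamma)p+\eta\Big(\frac14-\partial_a\Gamma\Big)s_k^2\,z^{\rm T}(\nabla^2\Theta_k)z,$$

where $|p_1|\le|\langle w_{k,j},z^k\rangle|+\eta\|z^k\|$ and $p_2=\langle v_{k+1,j},z^{k+1}\rangle$. The last term is at most $\|z^k\|^2/8$ in absolute value, and $p_2^2\le2\|z^{k+1}\|^2$. By (13),

$$\nabla^2f_j\succeq(1-\tfrac14-\tfrac18)I\succeq\tfrac12I.$$

For large $n$, Lemma 2 gives $\operatorname{rms}_jp_1\le\sqrt2\|z^k\|$. Hence $\nabla^2f\preceq(1+8+\frac18)I\preceq10I$.

**Step 4. The Hölder condition.** The same formulas give $\|\nabla G_{k,j}\|=O(\sqrt{V_k}\,s_k)$ and $\|\nabla^2G_{k,j}\|=O(V_k)$, with absolute constants. Let $P_k$ project onto blocks $k$ and $k+1$. Since $V_k\ge1$ and $V_ks_k=s_0^{1-\alpha}s_k^\alpha$,

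$$\|\nabla G_{k,j}(x)-\nabla G_{k,j}(x')\|\le O(s_0^{1-\alpha})\,s_k^\alpha\min\{1,\|P_k(x-x')\|/s_k\}.$$

For small $s_0$, Lemma 1 applies separately to the even and the odd $k$, with $\psi(s)=s^\alpha/2$, $\xi_k=s_k$, and ratio $\rho^\alpha$. This proves (7). The normalization at zero holds because $\nabla f_j(0)$ is $-s_0v_{0,j}$ in block 0 and vanishes elsewhere.

**Step 5. The minimizer.** On the open set where all $a_{k,j}>\frac12$ and all $|b_{k,j}|<1$, the terms in $\Theta_k$ cancel. There,

$$f(x)=\frac12\|x\|^2-\sum_{k\le K}s_k\langle u_k,x^k\rangle+\frac14\sum_{k<K}s_k\langle\overline w_k,x^k\rangle+\text{const},$$

where $\overline w_k=\frac1n\sum_jw_{k,j}$. The stationary point of this quadratic has blocks $s_k(u_k-\overline w_k/4)$ for $k<K$, and last block $s_Ku_K$.

By Lemma 2, $\|\overline w_k-u_k\|\le2V_k/\sqrt n$ and $\|w_{k,j}\|\le\sqrt{3V_k}$. As $n\to\infty$, the values of $a_{k,j}$ at this point therefore tend uniformly to $\frac34-\frac5{64}>\frac12$, and those of $b_{k,j}$ tend to $3\rho/4$ or $\rho$. For large $n$ the point lies in the open set, so it equals $x^*$. Its norm is at most 1.

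**Step 6. Counting rounds.** Apply Lemma 3, letting $O_{k,j}$ be the value and gradient of $s_k^2\Gamma(a_{k,j},b_{k,j})$, and letting $O_j$ collect the remaining terms. Together with (12), it gives

$$T^*_{\rm opt}(\varepsilon)\ge\sum_{k<K}\frac{(1-\alpha)k\ln(1/\rho)-\ln A}{14g}=(1-o(1))\frac{(1-\alpha)\ln^2(1/\varepsilon)}{28g\ln(1/\rho)}.$$

Since $\rho$ is an absolute constant, the theorem follows. □

### E. Proofs of Lemmas 1–3

*Proof of Lemma 1:* Let $\Delta=\|x-x'\|>0$. If $\xi_k\ge\Delta$, then $\psi(\xi_k)/\xi_k\le\psi(\Delta)/\Delta$. These indices contribute at most $\nu^2\psi(\Delta)^2$ to $\|Gx-Gx'\|^2$, because $\sum_k\|P_k(x-x')\|^2\le\Delta^2$. For the other indices, the numbers $\psi(\xi_k)$ are below $\psi(\Delta)$ and decrease geometrically. They contribute at most $\nu^2\psi(\Delta)^2/(1-\rho^2)$. The total is at most $\psi(\Delta)^2$. □

*Proof of Lemma 2:* Let $\mathcal B_j$ be the ball of radius $\mathcal R(V)-1$ about $j$, and let $n_j\le V$ be its size. Put

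$$w_j=u-\frac n{n-n_j}\sum_{l\in\mathcal B_j}b_l.$$

We have $b_l\perp u$ and $\langle b_l,b_{l'}\rangle=\delta_{ll'}-1/n$. Hence $\langle w_j,u\rangle=1$ and $\|w_j\|^2=1+nn_j/(n-n_j)\le3V$. For $l\in\mathcal B_j$,

$$\langle w_j,v_l\rangle=1-\frac n{n-n_j}\Big(1-\frac{n_j}n\Big)=0.$$

By symmetry of the distance, each node lies in at most $V$ of the balls. The Cauchy–Schwarz inequality then gives

$$\sum_j\langle w_j-u,z\rangle^2\le4V\sum_j\sum_{l\in\mathcal B_j}\langle b_l,z\rangle^2\le4V^2\sum_l\langle b_l,z\rangle^2\le4V^2\|z\|^2.\qquad\square$$

*Proof of Lemma 3:* Draw the $E_k$ independently and uniformly. Set $t_{k_0}=0$ and $t_{k+1}=t_k+\mathcal R(V_k)$, so that $T<t_K$. Consider a *censored run* of the algorithm, in which the term $O_{k,j}$ is omitted from all answers given before time $t_{k+1}$.

Fix $k<K$ and a node $j$. Before time $t_{k+1}$, the isometry $E_k$ enters the censored answers at a node $l$ only through $v_{k,l}$, and only from time $t_k$ onward. Information crosses one edge per round. Thus every point $x$ that node $j$ evaluates before time $t_{k+1}$ is determined by the random seed, the other isometries, and the vectors $v_{k,l}$ with $\operatorname{dist}(j,l)<\mathcal R(V_k)$.

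Condition on all of these. By Lemma 2 and rotation invariance, $w_{k,j}$ is uniform on a sphere in the orthogonal complement of those $v_{k,l}$. This complement has dimension at least $N-n$, and the squared radius is at most $3n$.

For a uniform unit vector $\xi\in\mathbb R^{N'}$ and a fixed $z$, the probability that $\langle\xi,z\rangle>t\|z\|$ is at most $e^{-N't^2/2}$ [14, Lemma 2.2]. Therefore

$$\Pr\big(\langle w_{k,j},x^k\rangle>\eta\|x^k\|\big)\le\exp\Big(-\frac{(N-n)\eta^2}{6n}\Big).$$

Since $T<t_K$, the censored outputs are independent of $E_K$. Hence also

$$\Pr\big(\langle u_K,x_i^K\rangle>\tfrac12\|x_i^K\|\big)\le e^{-N/8}.$$

The number of these events is polynomial in $N$. For large $N$, with probability at least $0.9$, none of them occurs. In that case every omitted term was zero, so the true run coincides with the censored run, by induction over the evaluations. Moreover, for every $s>0$,

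$$\|x_i^K-su_K\|^2\ge\|x_i^K\|^2-s\|x_i^K\|+s^2\ge\tfrac34s^2.$$

By Fubini's theorem, some fixed choice of isometries gives this conclusion with probability at least $0.9$ over the seed. □

## VII. Conclusion

Among concave moduli of continuity, the Lipschitz conditions of [1] are exactly those that permit a linear rate uniform in the network size and the dimension. For weaker moduli, a centralized step at error level $s$ costs about $\ln(s/\omega^{-1}(s))/\operatorname{arccosh}(1/\sigma)$ rounds.

We proved that this leading constant is sharp for $\sigma=2\sqrt q/(q+1)$. Whether it is sharp for every $\sigma$ remains open, as does the exact constant for the optimization class in Theorem 4.

## Appendix A

We use the following known result. For every integer $q\ge2$, there are arbitrarily large $(q+1)$-regular graphs in which every adjacency eigenvalue except the largest has absolute value at most $2\sqrt q$. These Ramanujan graphs were constructed in [15] for primes $q\equiv1\pmod 4$. Their existence for every $q\ge2$ is proved in [16].

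*Lemma 4:* For every $\sigma\in(0,1)$, there are a constant $A$ and arbitrarily large networks satisfying Assumption 4 in which every ball of radius $R$ has at most $Ae^{2\lambda gR}$ nodes. Here $\lambda$ is as in Theorem 3.

*Proof:* On a $(q+1)$-regular Ramanujan graph, the normalized adjacency matrix has mixing factor at most $\sigma_q$. Balls have at most $3q^R$ nodes, and $\operatorname{arccosh}(1/\sigma_q)=\frac12\ln q$. This settles the case $\sigma=\sigma_q$.

If $\sigma<\sigma_2$, take the least $q\ge3$ with $\sigma_q\le\sigma$. Then $g>\frac12\ln(q-1)\ge\frac14\ln q$, which suffices.

If $\sigma>\sigma_2$, put $p=\lfloor(150(1-\sigma))^{-1/2}\rfloor$. The inequality $\cosh g\le e^{g^2/2}$ gives $g\ge\sqrt{2(1-\sigma)}$. If $p=0$, then $g>1/\sqrt{75}$, and the graphs with $q=2$ suffice.

If $p\ge1$, replace every edge of a cubic Ramanujan graph by a path of $p$ edges. Let $\mathcal L$ be the Laplacian of the new graph, and take $W=I-\mathcal L/6$. This matrix is doubly stochastic and positive semidefinite.

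For a real vector $z$ on the nodes, let $\mathcal E=z^{\rm T}\mathcal Lz$, and let $a$ be the mean of $z$ over the original vertices. The original Laplacian has spectral gap at least $3-2\sqrt2>1/6$. Applying Cauchy–Schwarz along each path gives

$$\sum_{v\text{ original}}(z_v-a)^2\le6p\,\mathcal E.$$

Assign each node $i$ to a nearest original vertex $v(i)$. Each original vertex receives at most $2p$ nodes, and $\sum_i(z_i-z_{v(i)})^2\le p^2\mathcal E/2$. Hence

$$\sum_i(z_i-a)^2\le2\big(12p^2+p^2/2\big)\mathcal E=25p^2\mathcal E.$$

The mixing factor of $W$ is therefore at most $1-1/(150p^2)\le\sigma$. Balls have at most $A2^{R/p}$ nodes, with $A$ depending only on $p$. Finally,

$$\frac{\ln2}{p}\le2\ln2\sqrt{150(1-\sigma)}\le14g.\qquad\square$$
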